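# A Universal Efficiency Constant for Nested Risk Measures in Smooth Ergodic Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov decision processes (MDPs) with nested risk measures are often used to generate policies that are then judged by the mean and a static risk measure of total cost. We determine how much of the attainable risk reduction this practice can deliver. We consider finite-state, uniformly mixing MDPs with smooth continuous controls, a nondegenerate interior risk-neutral optimum, and the relative value function as terminal cost. Practical risk is a spectral risk measure with bounded, nonconstant spectrum $\sigma$. As the horizon grows, the largest reduction in risk relative to the risk-neutral policy converges to $\Lambda\int\sigma\log\sigma$ over all policies. Over Markov policies, which include the nested ones, it converges to $\frac12\Lambda(\int\sigma\Phi^{-1})^2$. The MDP enters only through the constant $\Lambda$, so the ratio is the same for every such problem with $\Lambda>0$. For the 95% conditional value at risk (CVaR) it is 0.71. We also obtain both limiting mean–risk frontiers in closed form, and show that a nested entropic measure attains the Markov one. Finally, for fast electric vehicle charging with quadratic losses, a quadratic shortage penalty at least as steep, and Gaussian random-walk prices, an explicit nested mean-CVaR schedule achieves at least the same ratio at every horizon.

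## 1 Introduction

Nested risk measures bring risk-aversion into an MDP while keeping the Bellman recursion on the original state space (Ruszczyński, 2010; Bäuerle and Glauner, 2022). They are used in hydrothermal planning (Philpott and de Matos, 2012; Shapiro et al., 2013; Maceira et al., 2015) and in trade execution (Lin et al., 2015). A second line of work applies one risk measure to the total cost. That objective is easier to interpret, but its optimal policies must remember the cost incurred so far (Bäuerle and Ott, 2011).

**Motivation.** In their study of electric vehicle (EV) charging, Jiang and Powell (2016) observed that the nested objective is usually only a tool. The real problem is a *base model* that trades expected cost against a practical risk metric, and the nested parameters are tuned until the trade-off looks acceptable. They proved cases in which more nested risk-aversion lowers metrics that are monotone in the charge level, and they selected the parameters by regression.

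This leaves open how good the best tuned policy is, compared with the solution of the base model. It also leaves aside the upper tail of *total cost*, which is the metric in several of the applications they survey. We address both.

**Earlier Comparisons.** Iancu et al. (2015) study the best multiplicative factors between static and nested risk values on a scenario tree. Marthe et al. (2025) compute all policies that are optimal for some entropic risk measure and choose among them by a static metric. In their experiments this beats another nested measure, and a gap to the history-dependent optimum remains. Min et al. (2022) compute the value of adaptivity for CVaR in a continuous-time, infinite-horizon version of the model of Almgren and Chriss (2001). We know of no earlier result giving the exact share of attainable risk reduction across a general class of MDPs.

**Our Results.** Let practical risk be a spectral risk measure with bounded, nonconstant spectrum $\sigma$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
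$$
\kappa=\int_0^1\sigma(u)\Phi^{-1}(u)\,du,\qquad \mathcal H=\int_0^1\sigma(u)\log\sigma(u)\,du,\qquad \mathcal E=\frac{\kappa^2}{2\mathcal H}. \tag{1}
$$
The first three results are long-horizon limits for the smooth ergodic MDPs of Section 2, with $\Lambda>0$.

- The best policy lowers practical risk by $\Lambda\mathcal H$, and the best Markov policy lowers it by $\Lambda\kappa^2/2$ (Theorem 1). No tuning of a nested measure, even by time and state, captures more than the share $\mathcal E$.
- The efficient frontier of the base model and its Markov counterpart are explicit curves. They depend on the MDP only through the scale $\Lambda$ (Theorem 2).
- A nested entropic measure attains the Markov frontier. For other smooth nested families with risk-aversion of order $T^{-1/2}$, we find the best parameter and the point beyond which more risk-aversion raises both cost and risk (Theorem 3).
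- In a Gaussian charging problem with quadratic costs and a deadline, an explicit nested mean-CVaR schedule captures *at least* the share $\mathcal E$, with no limit taken (Theorem 4).

Table 1 gives the constants for CVaR.

| CVaR level $\alpha$ | 0.5 | 0.7 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Share $\mathcal E$ of attainable risk reduction | 0.46 | 0.56 | 0.67 | 0.71 | 0.77 |
| Extra expected cost of a small reduction, Markov over optimal | 1.57 | 1.74 | 2.92 | 4.47 | 13.9 |

*Table 1: The constants of Theorems 1 and 2.*

We use several known ideas. The martingale decomposition of controlled costs goes back to Mandl (1974). Our expansion uses Lindeberg's replacement method; see Mykland (1993) for related expansions of martingales. The energy identity for entropy is due to Föllmer (1985); see also Lehec (2013). Square-root scaling of nested measures appears in Stadje (2010). The main technical task is to evaluate risk to within $o(1)$, when it fluctuates on the scale $\sqrt T$, uniformly over history-dependent policies.

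Section 2 gives the model and Section 3 develops the expansion. Section 4 proves the main theorems, Section 5 treats parameter selection, and Section 6 treats the charging problem. Proofs omitted from the text are in Appendix A.

## 2 Mathematical Formulation

### 2.1 The Operating Model

The state space $\mathcal S$ is finite. In state $s$ an action $x$ is chosen from a compact set $\mathcal X(s)\subset\mathbb R^{d(s)}$, where $d(s)=0$ is allowed. An outcome $j$ from a finite set then occurs with probability $p_j(s,x)$. It costs $c_j(s,x)$ and leads to a state $s'_j$ determined by $s$ and $j$. The functions $p_j$ and $c_j$ are $C^2$ in $x$. At a charging station, the state could record the queue and the spot price, and the action could set the charging rate and the posted fee.

Policies may be randomized and history-dependent. A policy is *Markov* if the distribution of $x_t$ given the past depends only on $t$ and $S_t$. Write $P_xf(s)=\sum_jp_j(s,x)f(s'_j)$.

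**Assumption 1 (Mixing).** There are a state $s^\circ$, an integer $n_0$ and $\delta>0$ such that $\mathbf P(S_{n_0}=s^\circ)\ge\delta$ under every policy and from every initial state.

The $n_0$-step Bellman operator is then a contraction in the span seminorm $\operatorname{sp}f=\max f-\min f$. Hence there are an average cost $\bar c$ and a relative value function $h$ such that
$$
g(s,x)=\sum_jp_j(s,x)c_j(s,x)+P_xh(s)-h(s)-\bar c
$$
has minimum zero in every state. Let $m_j(s,x)$ be $c_j(s,x)+h(s'_j)$ minus its mean, and let $v(s,x)=\sum_jp_jm_j^2$.

**Assumption 2 (Regular Optimum).** Each $g(s,\cdot)$ has a unique zero $x^*(s)$. It is interior, and the Hessian $G_s$ there is positive definite. If $\mu$ is the stationary distribution under $x^*$, then $\sum_s\mu(s)v(s,x^*(s))>0$.

Assumptions 1 and 2 hold throughout Sections 2–5. We choose the unit of money so that the last sum equals one.

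The initial state is fixed, and the final state is charged its relative value $h(S_T)$. By telescoping, the total cost over $T$ periods is
$$
C_T^\pi=T\bar c+h(S_0)+Y_T,\qquad Y_t=\sum_{i<t}(g_i+m_i),
$$
where $g_i=g(S_i,x_i)$ and $m_i$ is the realized martingale increment. The policy $\pi^0$ that always plays $x^*$ is risk-neutral optimal. We write $Y^0_t$ for its process.

For a function $u(s,x)$, let $\bar u=\sum_s\mu(s)u(s,x^*(s))$. By Poisson's equation there is a function $k_u$ on $\mathcal S$ such that
$$
\tilde u(s,x)=u(s,x)+P_xk_u(s)-k_u(s)-\bar u \tag{2}
$$
vanishes at $x=x^*(s)$. Thus $\tilde v$ measures the effect of an action on long-run variance, including its effect through later states. Define
$$
a(s)=\tfrac12\nabla_x\tilde v(s,x^*(s)),\qquad \langle a,a'\rangle=\sum_s\mu(s)\,a(s)^{\mathsf T}G_s^{-1}a'(s),\qquad \Lambda=\langle a,a\rangle .
$$
The constant $\Lambda$ is large when variance is cheap to reduce. For example, take one state and the cost $x^2/(2\eta)+(1-x)\xi$, with $x\in[-1,1]$ and $\xi=\pm1$ equally likely. Then $\Lambda=\eta$.

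### 2.2 The Base Model and Practical Metrics

A *spectrum* is a bounded, nondecreasing, nonconstant function $\sigma:[0,1]\to[0,\infty)$ with integral one. The practical risk is the spectral risk measure (Acerbi, 2002)
$$
R(X)=\int_0^1\sigma(u)F_X^{-1}(u)\,du .
$$
It is monotone and translation invariant, and $R(X)\ge\mathbf EX$. For $\mathrm{CVaR}_\alpha$ we have $\sigma=\mathbf 1_{(\alpha,1]}/(1-\alpha)$, so
$$
\kappa=\kappa_\alpha:=\frac{\phi(\Phi^{-1}(\alpha))}{1-\alpha},\qquad \mathcal H=\log\frac1{1-\alpha}.
$$

In general $0<\mathcal E<1$. Indeed, $\mathcal H-\kappa^2/2$ is the relative entropy of the density $\sigma(\Phi(z))\phi(z)$ with respect to $\mathcal N(\kappa,1)$. It vanishes only for the spectrum of Wang's (2000) transform, which is unbounded.

We describe a policy by its *premium* and its *risk reduction*,
$$
\Gamma_T(\pi)=\mathbf EC_T^\pi-\mathbf EC_T^{\pi^0}=\sum_{t<T}\mathbf Eg_t,\qquad \Delta_T(\pi)=R(C_T^{\pi^0})-R(C_T^\pi).
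$$
For a target $\Delta>0$, the base model is
$$
\text{minimize}_\pi\ \ \Gamma_T(\pi)\quad\text{subject to}\quad \Delta_T(\pi)\ge\Delta . \tag{3}
$$

### 2.3 The Risk-Averse MDP

Given a one-step risk measure $\rho$, set $V_T=h$ and
$$
V_t(s)=\min_{x\in\mathcal X(s)}\rho\big(c_J(s,x)+V_{t+1}(s'_J)\big),\qquad J\sim p(s,x). \tag{4}
$$
A *nested policy* fixes a minimizer for each $(t,s)$. It is Markov, and it remains so if $\rho$ is allowed to depend on $t$ and $s$.

## 3 Structure of the Practical Risk

Throughout, $Z$ is standard normal, and $C$ denotes constants that depend only on the MDP and $\sigma$. We first replace $R$ by an expected disutility. For a bounded random variable $X$, let $U_X$ be a convex function with $U_X'=\sigma\circ F_X$ almost everywhere.

**Lemma 1 (Linearization).** *For bounded $X$ and $X'$, we have $R(X')-R(X)\le\mathbf EU_X(X')-\mathbf EU_X(X)$.*

Since $Y^0$ is a martingale with bounded increments, $R(Y_T^0)\le B\sqrt T$ for some constant $B>0$. Call a policy *admissible* if $\Gamma_T\le B\sqrt T$. Every policy with $\Delta_T\ge0$ is admissible, because $\mathbf EY_T\le R(Y_T)$.

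An admissible policy can still spend enough to make $Y_T$ far from normal. We therefore forgive part of its premium. Write $n=T-t+1$ and define
$$
\hat g_t=\min\big\{g_t,\;T^{1/8}n^{-1/2}\sqrt{g_t}\big\},\qquad \hat Y_t=\sum_{i<t}(\hat g_i+m_i)\le Y_t .
$$
This restores normality. We will see that it still leaves large departures from $x^*$ unprofitable. For admissible policies, the Cauchy–Schwarz inequality gives
$$
\sum_t\mathbf E\sqrt{g_t}\le CT^{3/4},\qquad \sum_tn^{-1/2}\,\mathbf E\sqrt{g_t}\le CT^{1/4}\sqrt{\log T},\qquad \sum_t\mathbf E\hat g_t\le CT^{2/5}. \tag{5}
$$

**Lemma 2 (Normal Approximation).** *For admissible policies and $1\le t\le T$,*
$$
\sup_y\big|\mathbf P(\hat Y_t\le y)-\Phi(y/\sqrt t)\big|\le CT^{9/20}t^{-1/2}.
$$
*If $t$ is drawn uniformly from $\{0,\dots,T-1\}$, then along any sequence of admissible policies $(t/T,\hat Y_t/\sqrt T,S_t)$ converges in law to $(\tau,W_\tau,S)$. Here $\tau$ is uniform on $[0,1]$, $W$ is a Brownian motion, $S\sim\mu$, and the three are independent.*

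For $U=U_X$, define the smoothed functions $U_t(y)=\mathbf EU(y+\sqrt n\,Z)$. They satisfy $0<U_t'\le\sigma(1)$ and $U_t''\ge0$.

**Lemma 3 (Smoothing).** *There are functions $0\le b_t\le\sigma(1)$ such that, for $k=2,3$,*
$$
|U_t^{(k)}|\le Cn^{-(k-1)/2}(U_t')^{3/4},\qquad (U_t^{(k)})^2\le Cn^{-(k-1)}U_t'\,b_t .
$$
*For admissible policies, $\mathbf Eb_t(\hat Y_t)\le C(n/T)^{1/20}$.*

Inside expectations, $U_t$ and its derivatives are evaluated at $\hat Y_t$ unless another argument is shown.

**Proposition 1 (Expansion).** *Uniformly over admissible policies and over $U=U_X$,*
$$
\mathbf EU(\hat Y_T)-\mathbf EU(Y_T^0)=\sum_{t<T}\mathbf E\Big[U_t'\hat g_t+\tfrac12U_t''(\tilde v_t+\hat g_t^2)+O\big(|U_t'''|\sqrt{g_t}\big)\Big]+o(1).
$$

So premium is weighted by $U_t'$ and variance by $U_t''/2$. The limits of these weights do not involve the MDP. For $\tau<1$ put
$$
\zeta(\tau,z)=\mathbf E\,\sigma\big(\Phi(z+\sqrt{1-\tau}\,Z)\big).
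$$

**Lemma 4 (Limiting Weights).** *Let $U=U_X$, where $X=\hat Y_T$ along a sequence of admissible policies, and fix $\varepsilon>0$. Then*
$$
U_t'(\sqrt Tz)-\zeta(t/T,z)\to0,\qquad \sqrt T\,U_t''(\sqrt Tz)-\zeta_z(t/T,z)\to0,
$$
*uniformly for $t\le(1-\varepsilon)T$ and bounded $z$. Moreover, with $\zeta$ evaluated at $(\tau,W_\tau)$,*
$$
\mathbf E\zeta=1,\qquad \mathbf E\zeta_z=\kappa,\qquad \frac12\int_0^1\mathbf E\,\frac{\zeta_z^2}{\zeta}\,d\tau=\mathcal H . \tag{6}
$$

**Proposition 2 (Small Perturbations).** *Let $d(\tau,z,s)$ be bounded and continuous on $[0,1)\times\mathbb R\times\mathcal S$. Consider policies for which $\sqrt T(x_t-x^*(S_t))$ is uniformly bounded. Suppose that for each $\varepsilon>0$ it equals $d(t/T,Y_t/\sqrt T,S_t)+o(1)$, uniformly for $t\le(1-\varepsilon)T$. Then, with $d$ evaluated at $(\tau,W_\tau,S)$,*
$$
\Gamma_T\to\int_0^1\mathbf E\big[\tfrac12d^{\mathsf T}G_Sd\big]d\tau,\qquad
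\Delta_T\to-\int_0^1\mathbf E\big[\tfrac12\zeta\,d^{\mathsf T}G_Sd+\zeta_z\,a(S)^{\mathsf T}d\big]d\tau .
$$

## 4 Practical Risk Efficiency

### 4.1 The Efficiency Constant

**Theorem 1 (Attainable Risk Reduction).** *In the model of Section 2, under Assumptions 1 and 2,*
$$
\lim_{T\to\infty}\ \sup_{\pi}\Delta_T(\pi)=\Lambda\mathcal H,\qquad
\lim_{T\to\infty}\ \sup_{\pi\text{ Markov}}\Delta_T(\pi)=\tfrac12\Lambda\kappa^2 .
$$
*If $\Lambda>0$, the ratio of the second limit to the first is $\mathcal E$.*

*Proof.* **Attainment.** For a bounded continuous function $\gamma$, consider the policy
$$
x_t=x^*(S_t)-T^{-1/2}\,\gamma\big(t/T,Y_t/\sqrt T\big)\,G_{S_t}^{-1}a(S_t). \tag{7}
$$
It is feasible for large $T$, and Proposition 2 gives
$$
\Gamma_T\to\frac\Lambda2\int_0^1\mathbf E\gamma^2\,d\tau,\qquad
\Delta_T\to\Lambda\int_0^1\mathbf E\big[\zeta_z\gamma-\tfrac12\zeta\gamma^2\big]d\tau . \tag{8}
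$$
The constant $\gamma=\kappa$ gives a Markov policy with limit $\Lambda\kappa^2/2$. For $\gamma=\min\{K,\zeta_z/\zeta\}$, the limit increases to $\Lambda\mathcal H$ as $K\to\infty$, by (6).

**Reduction to single periods.** For the upper bounds, take any sequence of admissible policies and let $U=U_{\hat Y_T}$. Monotonicity of $R$, Lemma 1 and Proposition 1 give
$$
\Delta_T\le R(Y_T^0)-R(\hat Y_T)\le-\sum_{t<T}\mathbf EI_t+o(1),
$$
where
$$
I_t=U_t'\hat g_t+\tfrac12U_t''\tilde v_t-C|U_t'''|\sqrt{g_t}.
$$
Assumption 2 and compactness imply $|x-x^*(s)|^2\le Cg(s,x)$, so $|\tilde v_t|\le C\sqrt{g_t}$.

If $\hat g_t<g_t$, the first bound of Lemma 3 yields
$$
I_t\ge n^{-1/2}\sqrt{g_t}\,\big(T^{1/8}U_t'-C(U_t')^{3/4}\big)\ge-CT^{-3/8}n^{-1/2}\sqrt{g_t}=:-e_t .
$$
By (5), $\sum_t\mathbf Ee_t\to0$. If $\hat g_t=g_t$, minimizing over $\sqrt{g_t}$ and using the second bound yields
$$
I_t\ge-C\,\frac{(U_t'')^2+(U_t''')^2}{U_t'}\ge-\frac{Cb_t}{n}.
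$$
Fix $\varepsilon\in(0,1/4)$. By Lemma 3, the first and last $\varepsilon T$ periods together contribute at least $-C\varepsilon^{1/20}-o(1)$ to $\sum_t\mathbf EI_t$. It remains to treat $\varepsilon T\le t\le(1-\varepsilon)T$. All error terms below are uniform on this range.

**Arbitrary policies.** Put $A(s)=a(s)^{\mathsf T}G_s^{-1}a(s)$. Taylor's formula and the Cauchy–Schwarz inequality show that
$$
\tfrac12|\tilde v(s,x)|\le\big(\sqrt{2A(s)}+o(1)\big)\sqrt{g(s,x)}\qquad\text{as }g(s,x)\to0. \tag{9}
$$
When $\hat g_t=g_t$ we have $g_t\le T^{1/4}/n\to0$, so (9) applies. Also $(U_t'')^2/U_t'=O(T^{-1})$ and $(U_t''')^2/U_t'=O(T^{-2})$. Minimizing over $\sqrt{g_t}$ again, we obtain in both cases
$$
I_t\ge-\tfrac12A(S_t)\frac{(U_t'')^2}{U_t'}-e_t-o(T^{-1}).
$$
The functions $T(U_t'')^2/U_t'$ are uniformly bounded. By Lemma 4, after rescaling they converge locally uniformly to $\zeta_z^2/\zeta$. Lemma 2 and (6) now give
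$$
\limsup_T\Delta_T\le\frac\Lambda2\int_\varepsilon^{1-\varepsilon}\mathbf E\,\frac{\zeta_z^2}{\zeta}\,d\tau+C\varepsilon^{1/20}\le\Lambda\mathcal H+C\varepsilon^{1/20}.
$$

**Markov policies.** Let $L=\lceil\log^2T\rceil$. Replacing $\hat Y_t$ by $\hat Y_{t-L}$ changes $U_t'$ by $O(LT^{-1/2})$ and $U_t''$ by $O(L/T)$.

Under a Markov policy, the law of $(S_t,x_t)$ given the history up to $S_{t-L}$ is close to its unconditional law. By Assumption 1, the total variation distance is at most $(1-\delta)^{\lfloor L/n_0\rfloor}=o(T^{-1})$. The expectations in $\mathbf EI_t$ therefore factor.

By Lemmas 2 and 4, $\mathbf EU_t'(\hat Y_{t-L})\to1$ and $\sqrt T\,\mathbf EU_t''(\hat Y_{t-L})\to\kappa$. Thus
$$
\mathbf EI_t\ge\mathbf E\Big[(1-o(1))\hat g_t+\frac{\kappa}{2\sqrt T}\tilde v_t-o(T^{-1/2})\sqrt{g_t}\Big]-o(T^{-1}).
$$
If $\hat g_t<g_t$, the bracket is nonnegative for large $T$, since $T^{1/8}\to\infty$. Otherwise (9) bounds it below by $-(\kappa^2A(S_t)/2+o(1))/T$. Summing and using Lemma 2 gives
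$$
\limsup_T\Delta_T\le\tfrac12\Lambda\kappa^2+C\varepsilon^{1/20}.
$$
Letting $\varepsilon\to0$ proves both upper bounds. ∎

### 4.2 The Two Frontiers

For $w\in(0,1)$, let $\sigma_w=1-w+w\sigma$.

**Theorem 2 (Solution of the Base Model).** *Under the hypotheses of Theorem 1, suppose $\Lambda>0$.*

*(i) Each $\Delta\in(0,\Lambda\mathcal H)$ equals $\Lambda\int\sigma\log\sigma_w$ for a unique $w$. The value of (3) converges to $-\Lambda\int\log\sigma_w$.*

*(ii) Each $\Delta\in(0,\Lambda\kappa^2/2)$ equals $\Lambda(\kappa\gamma-\gamma^2/2)$ for a unique $\gamma\in(0,\kappa)$. The value of (3) over Markov policies converges to $\Lambda\gamma^2/2$. If $\Delta>\Lambda\kappa^2/2$, no Markov policy is feasible for large $T$.*

*Proof.* The derivative of $\int\sigma\log\sigma_w$ in $w$ is $\int(\sigma-1)\sigma/\sigma_w$. It is positive, because $\sigma/\sigma_w$ is a strictly increasing function of $\sigma$. This gives the parameterization in (i).

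The risk reduction for the spectrum $\sigma_w$ is $w\Delta_T-(1-w)\Gamma_T$. Applying Theorem 1 to $\sigma_w$, every feasible policy satisfies
$$
(1-w)\Gamma_T\ge w\Delta-\Lambda\int\sigma_w\log\sigma_w-o(1)=-(1-w)\Lambda\int\log\sigma_w-o(1).
$$

For the converse, let $\zeta^w=1-w+w\zeta$, and use (7) with $\gamma=\min\{K,\zeta^w_z/\zeta^w\}$. Let $T\to\infty$ and then $K\to\infty$. The reduction for $\sigma_w$ tends to $\Lambda\int\sigma_w\log\sigma_w$. By (8) and Itô's formula for $\log\zeta^w$, the premium tends to $-\Lambda\int\log\sigma_w$. Hence $\Delta_T\to\Delta$. A slightly larger $w$ meets the constraint, and continuity completes (i).

For (ii), take $w=\gamma/\kappa$. The constant $\kappa$ of the spectrum $\sigma_w$ is $\gamma$. Theorem 1 then gives, for feasible Markov policies,
$$
(1-w)\Gamma_T\ge w\Delta-\tfrac12\Lambda\gamma^2-o(1)=\tfrac12(1-w)\Lambda\gamma^2-o(1).
$$
Constants slightly above $\gamma$ in (7) approach this bound. The last claim is immediate from Theorem 1. ∎

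For $\mathrm{CVaR}_\alpha$, the frontier in (i) is
$$
\Gamma=\Lambda\,\mathrm{kl}\big(1-\alpha\,\big\|\,(1-\alpha)e^{\Delta/\Lambda}\big),
$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

As $\Delta\downarrow0$, the two premiums are asymptotic to $\Delta^2/(2\Lambda\int(\sigma-1)^2)$ and $\Delta^2/(2\Lambda\kappa^2)$. For CVaR, the Markov premium is therefore larger by the factor $\alpha(1-\alpha)/\phi(\Phi^{-1}(\alpha))^2$. This is the second row of Table 1.

## 5 Selecting the Degree of Dynamic Risk-Aversion

Consider monotone, translation invariant one-step measures of the form
$$
\rho_\lambda(X)=\mathbf EX+\lambda D(X,\lambda),\qquad\lambda\in[0,1].
$$
We view $D$ as a function of the outcome values, their probabilities and $\lambda$.

**Assumption 3 (Smooth Family).** $D$ is continuous. For each $s$, it is $C^1$ near the point $(m(s,x^*(s)),\,p(s,x^*(s)),\,0)$.

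The entropic measure $\lambda^{-1}\log\mathbf Ee^{\lambda X}$ always qualifies, with $D(X,0)=\frac12\operatorname{Var}X$. Mean-CVaR has $D=\mathrm{CVaR}_{\alpha'}-\mathbf E$. It qualifies if, at each of these points, the $\alpha'$-quantile $q$ is taken by exactly one outcome and $\mathbf P(X<q)<\alpha'<\mathbf P(X\le q)$.

Let $u(s,x)=D(m(s,x),p(s,x),0)$, and let $a_D(s)=\nabla_x\tilde u(s,x^*(s))$.

**Theorem 3 (Nested Policies).** *Under Assumptions 1–3, fix $\ell>0$ and use $\rho_\lambda$ with $\lambda=\ell/\sqrt T$ in (4). Every sequence of nested policies satisfies*
$$
\Gamma_T\to\frac{\ell^2}2\langle a_D,a_D\rangle,\qquad
\Delta_T\to\ell\kappa\langle a,a_D\rangle-\frac{\ell^2}2\langle a_D,a_D\rangle .
$$

Suppose $\langle a,a_D\rangle>0$. The best $\ell$, and the share of attainable risk reduction that it captures, are
$$
\ell^*=\kappa\,\frac{\langle a,a_D\rangle}{\langle a_D,a_D\rangle},\qquad
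\mathcal E\cdot\frac{\langle a,a_D\rangle^2}{\langle a,a\rangle\langle a_D,a_D\rangle}. \tag{10}
$$
Both are computed from the risk-neutral solution and two linear Poisson equations.

For the entropic family, $a_D=a$. It therefore traces the whole Markov frontier, and it reaches the share $\mathcal E$ at $\lambda=\kappa/\sqrt T$.

Theorem 3 also answers the compatibility question for total-cost risk on this scale. Limiting risk decreases in $\ell$ up to $\ell^*$ and increases afterwards. Beyond $2\ell^*$, the nested policy is worse than the risk-neutral one in both mean and risk.

**Remark 1.** If $\langle a,a_D\rangle<0$, every $\ell>0$ is worse in both. This can occur for mean-CVaR. Take one state, $|x|\le1/10$, and three equally likely costs $x^2-3-2x$, $x^2+1+3x$ and $x^2+2-x$. At $x^*=0$ the variance is increasing in $x$. For $\alpha'>2/3$, however, $D=2-x$ is decreasing.

## 6 Case Study: Charging Against a Deadline

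We now show that $\mathcal E$ is also a guarantee at finite horizons. This section does not use Assumptions 1–3.

A vehicle needs $z_0>0$ units of energy. The spot price is
$$
P_t=P_0+\varsigma(\xi_1+\dots+\xi_t),
$$
with $\varsigma>0$ and independent standard normal $\xi_i$. At $t=0,\dots,T-1$ the station sees $P_t$ and charges $x_t\in[0,z_t]$. It pays $P_tx_t+\eta x_t^2/2$, and the remaining demand becomes $z_{t+1}=z_t-x_t$. At time $T$ it pays the compensation $P_Tz_T+\eta'z_T^2/2$. We assume $\eta'\ge\eta>0$.

This is a version of the fast charging regime of Jiang and Powell. It adds quadratic losses, and it replaces their mean-reverting price with a random walk.

With $z=(z_1,\dots,z_T)$, summation by parts gives the total cost
$$
C_T=P_0z_0+Q(z)+\varsigma\sum_{t=1}^Tz_t\xi_t,\qquad Q(z)=\frac\eta2\sum_{t=1}^T(z_{t-1}-z_t)^2+\frac{\eta'}2z_T^2 .
$$
Let $\bar z$ minimize $Q(z)+\kappa\varsigma\|z\|_2$ over $\mathbb R^T$. Put $\omega=\bar z/\|\bar z\|_2$, or $\omega=(1,0,\dots,0)$ if $\bar z=0$. As before, $\Delta_T$ is measured from the risk-neutral optimal policy.

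**Theorem 4 (Guarantee at Every Horizon).** *In this model, use $(1-\lambda_t)\mathbf E+\lambda_t\mathrm{CVaR}_{\alpha_t}$ at time $t$, with $\lambda_t\kappa_{\alpha_t}=\kappa\,\omega_{t+1}$. The resulting nested policy $\bar\pi$ satisfies*
$$
\Delta_T(\bar\pi)\ge\mathcal E\,\sup_\pi\Delta_T(\pi),
$$
*where the supremum is over all history-dependent policies.*

For $R=\mathrm{CVaR}_\alpha$ one may take $\alpha_t=\alpha$ and $\lambda_t=\omega_{t+1}$. The weights are then proportional to the planned remaining demand, and their squares sum to one. That nested coherent measures give deterministic schedules in models of this type was shown by Lin et al. (2015).

## 7 Insights and Discussion

**The source of the gap.** The efficient degree of risk-aversion depends on how the horizon has gone so far. For $\mathrm{CVaR}_\alpha$, it is
$$
\frac{\zeta_z}{\zeta}=\frac1{\sqrt{1-\tau}}\,\frac{\phi(y)}{\Phi(y)},\qquad y=\frac{z-\Phi^{-1}(\alpha)}{\sqrt{1-\tau}} .
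$$
A mixing state forgets the accumulated cost $z$, so a Markov policy can use only an average of these weights. Policy (7) closes the gap by tracking the single number $Y_t$.

**An insurance reading.** The formulas of Theorem 2 have the form of a trade with an insurer of constant risk tolerance $\Lambda$. Such an insurer accepts a payment $f(Z)$ when $\mathbf Ee^{-f(Z)/\Lambda}\le1$, where $Z$ is the standardized total cost. The full frontier corresponds to $f=-\Lambda\log\sigma_w(\Phi(Z))$. The Markov frontier corresponds to the proportional contracts $f=-\Lambda(\gamma Z-\gamma^2/2)$.

**Scope.** In Theorems 1–3 the attainable reduction is of constant order, while risk exceeds the mean by order $\sqrt T$. Risk-aversion therefore matters in these models only when $\Lambda$ is large. Theorem 4 has no such restriction, but it relies on Gaussian prices and quadratic costs, and we do not claim that its bound is tight in that model. Boundary optima, unbounded spectra and quantile metrics are not covered.

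## 8 Conclusion

For smooth ergodic MDPs with a regular optimum and $\Lambda>0$, the long-horizon loss from using a nested risk measure in place of the base model has an exact value. The best nested policy captures the share $\kappa^2/(2\mathcal H)$ of the attainable risk reduction, whatever the dynamics and costs. The entropic family reaches this share, and other smooth families lose the further factor in (10). In the Gaussian charging model of Section 6, nested mean-CVaR secures at least the same share at every horizon.

## Appendix A: Proofs

We repeatedly use one identity. Let $w_t$ be bounded and known at time $t$. By (2) and summation by parts,
$$
\begin{aligned}
\sum_{t<T}\mathbf E[w_t(u_t-\bar u)]={}&\sum_{t<T}\mathbf E[w_t\tilde u_t]+\sum_{t<T}\mathbf E[(w_{t+1}-w_t)k_u(S_{t+1})]\\
&+\mathbf E[w_0k_u(S_0)-w_Tk_u(S_T)].
\end{aligned} \tag{11}
$$
If $u$ is Lipschitz in $x$, then $|\tilde u|\le C\sqrt g$.

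**Proof of Lemma 1.** The function $\Sigma(u)=\int_0^u\sigma$ is convex, and $\Sigma\circ F_X$ is a distribution function with mean $R(X)$. Hence
$$
R(X')-R(X)=\int\big(\Sigma(F_X)-\Sigma(F_{X'})\big)dy\le\int\sigma(F_X)(F_X-F_{X'})\,dy .
$$
Integration by parts identifies the last integral with $\mathbf EU_X(X')-\mathbf EU_X(X)$. ∎

**Proof of Lemma 2.** Let $f$ have three bounded derivatives, and put $f_i(y)=\mathbf Ef(y+\sqrt{t-i}\,Z)$. Taylor's formula gives
$$
\mathbf E\big[f_{i+1}(\hat Y_{i+1})-f_i(\hat Y_i)\big]=\mathbf E\big[f_{i+1}'(\hat Y_i)\hat g_i+\tfrac12f_i''(\hat Y_i)(v_i-1+\hat g_i^2)\big]+O(\|f'''\|_\infty).
$$
Sum over $i<t$ and apply (11) with $u=v$ and $w_i=f_i''(\hat Y_i)$. The increments of $w_i$ are $O(\|f'''\|_\infty)$. Using (5) and $\hat g_i^2\le C\sqrt{g_i}$, we obtain
$$
|\mathbf Ef(\hat Y_t)-\mathbf Ef(\sqrt tZ)|\le C\big(T^{2/5}\|f'\|_\infty+T^{3/4}\|f''\|_\infty+T\|f'''\|_\infty\big).
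$$
Approximate the indicator of a half-line from above and below, smoothing over an interval of length $T^{9/20}$. The right side is then $O(T^{-1/20})$. The interval has Gaussian mass at most $T^{9/20}t^{-1/2}$. This proves the first claim.

For the second, let $F$ be bounded and Lipschitz. Apply (11) with $w_t=T^{-1}F(t/T,\hat Y_t/\sqrt T)$ and with $u$ the indicator of a state $s$. The right side is $O(T^{-1/4})$, so the indicator may be replaced by $\mu(s)$. The first claim then identifies the limit. ∎

**Proof of Lemma 3.** Let $\nu=U''$, a measure of mass at most $\sigma(1)$, and write $z=(y-q)/\sqrt n$. For $k\ge2$,
$$
U_t'(y)\ge\int\Phi(z)\,\nu(dq),\qquad U_t^{(k)}(y)=n^{-(k-1)/2}\int\phi^{(k-2)}(z)\,\nu(dq). \tag{12}
$$
Define $b_t(y)=\int e^{-|z|}\nu(dq)$. We have $|\phi^{(k-2)}|\le C\Phi^{3/4}$ and $(\phi^{(k-2)})^2\le C\Phi e^{-|z|}$. The two pointwise bounds follow by Hölder's inequality.

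For $t\ge T/2$, Lemma 2 gives $\mathbf Eb_t(\hat Y_t)\le C(\sqrt{n/T}+T^{-1/20})$, because $e^{-|z|}$ has total variation two. This is at most $C(n/T)^{1/20}$. For $t<T/2$ the bound is trivial. ∎

**Proof of Proposition 1.** By (12), the derivatives of orders four and five are $O(n^{-3/2}b_t(y))$. This remains true if $y$ is shifted by a bounded amount, and if the smoothing variance ranges over $[n-1,n]$, where $n\ge2$. Taylor's formula and the heat equation therefore give, for bounded $e$,
$$
\begin{aligned}
U_{t+1}(y+e)-U_t(y)&=U_t'e+\tfrac12U_t''(e^2-1)+\tfrac16U_t'''(e^3-3e)+O(n^{-3/2}b_t),\\
U_{t+1}''(y+e)-U_t''(y)&=U_t'''e+O(n^{-3/2}b_t),\\
U_{t+1}'''(y+e)-U_t'''(y)&=O(n^{-3/2}b_t).
\end{aligned}
$$
By Lemma 3, $\sum_tn^{-3/2}\mathbf Eb_t=O(T^{-1/20})$, so these remainders are negligible. The boundary terms are negligible too. Indeed, $|U_T-U|$, $|U_T''|$ and $|U_T'''|$ are at most $Cb_T$, while $U_0''$ and $U_0'''$ tend to zero uniformly.

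Sum the first expansion with $e=m_t+\hat g_t$. Its second-order term has conditional mean $\frac12U_t''(v_t-1+\hat g_t^2)$. Apply (11) with $u=v$ and $w_t=U_t''$, using the second expansion. This gives
$$
\mathbf EU(\hat Y_T)=U_0(0)+\sum_t\mathbf E\Big[U_t'\hat g_t+\tfrac12U_t''(\tilde v_t+\hat g_t^2)+U_t'''\big(r_t+O(\hat g_t)\big)\Big]+o(1),
$$
where
$$
r(s,x)=\sum_jp_j\Big(\tfrac16m_j^3+\tfrac12m_jk_v(s_j')\Big).
$$
Apply (11) once more, with $u=r$ and $w_t=U_t'''$. By the third expansion, the third-order terms sum to
$$
\bar r\sum_t\mathbf EU_t'''(\hat Y_t)+\sum_t\mathbf E\,O\big(|U_t'''|\sqrt{g_t}\big)+o(1).
$$

Now subtract the same formula for $\pi^0$, under which $g_t=\tilde v_t=0$. The function $U_t'''$ has total variation at most $C/n$. Lemma 2 therefore gives
$$
\sum_t\big|\mathbf EU_t'''(\hat Y_t)-\mathbf EU_t'''(Y_t^0)\big|\le CT^{9/20}\sum_{t=1}^{T-1}\frac1{n\sqrt t}\to0. \qquad∎
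$$

**Proof of Lemma 4.** By Lemma 2, $U'(\sqrt Tz)\to\sigma(\Phi(z))$ boundedly and almost everywhere. Convolution with the Gaussian kernel and with its derivative gives the two limits.

The process $\zeta(\tau,W_\tau)$ is a bounded martingale, positive for $\tau<1$, that runs from $1$ to $\sigma(\Phi(W_1))$. This gives the first identity in (6). Itô's formula for $\zeta\log\zeta$, with localization, gives the third. Finally, $\mathbf E\zeta_z$ is the derivative at zero of $y\mapsto\mathbf E\sigma(\Phi(y+Z))$. That derivative is $\mathbf E[Z\sigma(\Phi(Z))]=\kappa$. ∎

**Proof of Proposition 2.** Here $g_t=O(1/T)$. For large $T$ the policy is admissible and $\hat Y=Y$. By Lemma 1, $-\Delta_T$ lies between the values of $\mathbf EU(Y_T)-\mathbf EU(Y_T^0)$ for $U=U_{Y_T}$ and $U=U_{Y_T^0}$. We show that both have the stated limit.

In Proposition 1, the terms containing $\hat g_t^2$ or $U_t'''$ sum to $o(1)$. The last $\varepsilon T$ periods contribute $O(\sqrt\varepsilon)$, since $U_t''\le Cn^{-1/2}$ and $\tilde v_t=O(T^{-1/2})$. In the other periods,
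$$
Tg_t=\tfrac12d^{\mathsf T}G_{S_t}d+o(1),\qquad \tfrac12\sqrt T\,\tilde v_t=a(S_t)^{\mathsf T}d+o(1).
$$
Apply Lemmas 2 and 4, and let $\varepsilon\to0$. The limit of $\Gamma_T=\sum_t\mathbf Eg_t$ follows in the same way. ∎

**Proof of Theorem 3.** Write $V_t=(T-t)\bar c+h+\lambda w_t$, so that $w_T=0$. Equation (4) becomes
$$
\lambda w_t(s)=\min_x\Big\{g(s,x)+\lambda P_xw_{t+1}(s)+\lambda D\big(m(s,x)+\lambda w_{t+1}(s'),\,p(s,x),\,\lambda\big)\Big\}. \tag{13}
$$

**Bounded spans.** Let $\mathcal Bf=\min_x\{g+P_xf\}$. This operator is nonexpansive in the supremum norm and does not increase spans. By Assumption 1 and $\min_xg=0$, the values of $\mathcal B^{n_0}f$ lie between $\delta f(s^\circ)+(1-\delta)\min f$ and $\delta f(s^\circ)+(1-\delta)\max f$.

The function $D$ is unchanged by translations. So $|D|\le C_0$ in (13), for some constant $C_0$, as long as $\operatorname{sp}(\lambda w_{t+1})\le1$. Over a block of $n_0$ periods this gives
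$$
\operatorname{sp}w_t\le(1-\delta)\operatorname{sp}w_{t+n_0}+2n_0C_0 .
$$
By backward induction, $\operatorname{sp}w_t\le4n_0C_0/\delta$ for all $t$, once $\lambda$ is small.

**The minimizers.** Comparison with $x^*(s)$ shows that a minimizer in (13) has $g=O(\lambda)$. It is therefore interior and close to $x^*(s)$. The first-order condition and Assumption 3 give, uniformly in $t$,
$$
x_t(s)-x^*(s)=-\lambda G_s^{-1}\nabla_x\big[u(s,x)+P_xw_{t+1}(s)\big]_{x=x^*(s)}+o(\lambda).
$$
In particular $g=O(\lambda^2)$, and (13) reads
$$
w_t(s)=u(s,x^*(s))+P_{x^*(s)}w_{t+1}(s)+o(1).
$$
Subtracting Poisson's equation and using Assumption 1, we get
$$
\operatorname{sp}(w_t-k_u)\le o(1)+O\big((1-\delta)^{\lfloor(T-t)/n_0\rfloor}\big).
$$
Thus Proposition 2 applies with $d=-\ell G_s^{-1}a_D(s)$, and (6) gives the stated limits. ∎

**Proof of Theorem 4.** **The schedules.** For $\theta\ge0$, the first-order conditions show that $Q(z)+\theta\|z\|_2^2/2$ is minimized by $z_t(\theta)=z_0q_1(\theta)\cdots q_t(\theta)$, where
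$$
q_T(\theta)=\frac{\eta}{\eta+\eta'+\theta},\qquad q_t(\theta)=\frac{\eta}{2\eta+\theta-\eta q_{t+1}(\theta)} .
$$
Since $\eta'\ge\eta$, we have $q_{T-1}\ge q_T$. The recursion is increasing, so $1>q_1\ge\dots\ge q_T>0$. These schedules are therefore feasible, and $z(0)$ is the risk-neutral optimum.

If $\bar z\ne0$, then $\bar z=z(\theta)$ with $\theta=\kappa\varsigma/\|\bar z\|_2$, and $\nabla Q(\bar z)=-\kappa\varsigma\omega$. If $\bar z=0$, then $\eta z_0\le\kappa\varsigma$.

By backward induction, the nested value function is $P_tz_t$ plus a function of $z_t$. The nested problem thus reduces to minimizing $Q(z)+\kappa\varsigma\,\omega^{\mathsf T}z$ over feasible deterministic schedules. In both cases its unique solution is $\bar z$. Let $\bar C$ be the total cost of $\bar z$.

**The case $\bar z=0$.** Choose $w\in(0,1]$ with $w\kappa\varsigma=\eta z_0$, and weight outcomes by $1-w+w\sigma(\Phi(\xi_1))$. By the rearrangement inequality and $R\ge\mathbf E$, the weighted mean of any cost is at most its risk. The weighted mean of $C_T-\bar C$ is that of $Q(z)-Q(0)+\eta z_0z_1$, which is nonnegative by convexity. Since $\bar C$ is constant, $\bar\pi$ is optimal.

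**A change of measure.** Now let $\bar z\neq0$. Put $N=\omega^{\mathsf T}\xi$, and let $\mathbf Q$ have density $\sigma(\Phi(N))$. By the rearrangement inequality, $R(C_T)\ge\mathbf E^{\mathbf Q}C_T$ for every policy, with equality for $\bar C$.

Let $\mathcal F_s$ be the information at time $s$. For $t>s$, Gaussian regression gives
$$
\mathbf E[\xi_t\mid\mathcal F_s,N]=\omega_t\,\frac{\sum_{i>s}\omega_i\xi_i}{\sum_{i>s}\omega_i^2}.
$$
The density is a function of $N$, so this also holds under $\mathbf Q$. Hence $\mathbf E^{\mathbf Q}[\xi_t\mid\mathcal F_s]=\omega_tM_s$, with the same $M_s$ for all $t>s$. Taking $t=T$ shows that $M_0,\dots,M_{T-1}$ is a $\mathbf Q$-martingale, and $M_0=\mathbf E^{\mathbf Q}N=\kappa$. In particular, $e_s=\mathbf E^{\mathbf Q}(M_{s-1}-\kappa)^2$ is nondecreasing in $s$.

A law with mean $y$ has relative entropy at least $y^2/2$ with respect to $\mathcal N(0,1)$. The relative entropy of $\mathbf Q$ is $\mathcal H$. The chain rule therefore gives
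$$
\sum_{s=1}^T\omega_s^2e_s\le2\mathcal H-\kappa^2 . \tag{14}
$$

**The value of adaptivity.** For any policy write $z=\bar z+y$, with $y_0=0$. Put $u_s=y_s-q_s(0)y_{s-1}$, which is $\mathcal F_{s-1}$-measurable. Then $y_t=\sum_{s\le t}u_sz_t(0)/z_s(0)$. The recursion for $q_s(0)$ gives
$$
\eta\sum_s(y_s-y_{s-1})^2+\eta'y_T^2=\sum_s\frac{\eta u_s^2}{q_s(0)} .
$$
With $\beta_s=\sum_{t\ge s}\omega_tz_t(0)/z_s(0)$, it follows that
$$
\mathbf E^{\mathbf Q}C_T-R(\bar C)=\sum_s\mathbf E^{\mathbf Q}\Big[\varsigma\beta_su_s(M_{s-1}-\kappa)+\frac{\eta u_s^2}{2q_s(0)}\Big]\ge-\frac{\varsigma^2}2\sum_s\omega_s^2r_se_s ,
$$
where
$$
r_s=\frac{q_s(0)\beta_s^2}{\eta\,\omega_s^2}=\frac{q_s(0)}\eta\Big(\sum_{j=0}^{T-s}\prod_{i=1}^jq_{s+i}(\theta)\,q_{s+i}(0)\Big)^2 .
$$
The sequence $r_s$ is nonincreasing, because both sequences $q_s$ are. Let $\bar r=\sum_s\omega_s^2r_s$. Chebyshev's sum inequality with weights $\omega_s^2$, together with (14), gives
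$$
\Delta_T(\pi)\le\Delta_T(\bar\pi)+\tfrac12\varsigma^2\bar r\,(2\mathcal H-\kappa^2). \tag{15}
$$

**The nested reduction.** In the variables $u_s$,
$$
Q(\bar z+y)-Q(\bar z)=\sum_s\Big(-\kappa\varsigma\beta_su_s+\frac{\eta u_s^2}{2q_s(0)}\Big).
$$
The schedule $z(0)$ minimizes this expression. Hence $Q(\bar z)-Q(z(0))=\kappa^2\varsigma^2\bar r/2$ and $\omega^{\mathsf T}(z(0)-\bar z)=\kappa\varsigma\bar r$.

A deterministic schedule has risk $P_0z_0+Q(z)+\kappa\varsigma\|z\|_2$. Since $\|z(0)\|_2-\|\bar z\|_2\ge\omega^{\mathsf T}(z(0)-\bar z)$, we get
$$
\Delta_T(\bar\pi)\ge\tfrac12\kappa^2\varsigma^2\bar r .
$$
Substituting this into (15) gives $\Delta_T(\pi)\le(2\mathcal H/\kappa^2)\,\Delta_T(\bar\pi)$. ∎
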